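\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\setlist{noitemsep}

\newcommand{\GC}{\ensuremath{\mathcal{GC}^2}}
\newcommand{\GCD}{\ensuremath{\mathcal{GC}^2\mathcal{D}}}
\newcommand{\GCDK}{\ensuremath{\mathcal{GC}^2\mathcal{DK}^{*}}}
\newcommand{\gA}{\mathfrak{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PFD}{\mathrm{PFD}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\dexp}{\textup{\textsc{ExpTime}}}
\newcommand{\nexp}{\textup{\textsc{NExpTime}}}
\newcommand{\ddexp}{\textup{2-\textsc{ExpTime}}}
\newcommand{\cut}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}

\title{Adding Path-Functional Dependencies of Any Arity to the\\ Guarded Two-Variable Fragment with Counting}
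\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kourtis and Pratt-Hartmann proved \dexp-completeness of satisfiability and finite satisfiability for the guarded two-variable fragment with counting, a database, and path-functional dependencies of arity at most two. In the same setting (keys over total irreflexive functions, counting subscripts in binary), we show that both problems are \dexp-complete under every fixed bound on the arity, and that neither is in \dexp{} if the bound tends to infinity with the input size, however slowly. With unrestricted arity, they are \dexp-complete for paths of length at most two, \nexp-complete for paths of length at most three, and \ddexp-complete under any larger bound on the length, or none.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Objects in a database are commonly identified by a combination of values, some of which are reached only by following several references. An airline timetable, for instance, may require that a flight be determined by its carrier, the number of its route and its date of departure:
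\begin{multline}
\forall x\forall y\,\big(\mathrm{carrier}(x)=\mathrm{carrier}(y)\ \wedge\ \mathrm{number}(\mathrm{route}(x))=\mathrm{number}(\mathrm{route}(y))\ \wedge\\
\mathrm{date}(\mathrm{departure}(x))=\mathrm{date}(\mathrm{departure}(y))\ \rightarrow\ x=y\big).
\label{eq:example}
\end{multline}
A constraint of this kind is a \emph{path-functional dependency}. Each sequence of functions in its antecedent is a \emph{path}, and the number of paths is its \emph{arity}. Thus \eqref{eq:example} has arity three, and its paths have lengths one, two and two. In this paper we determine how these two quantities affect the cost of reasoning.

Path-functional dependencies go back to Weddell~\cite{Wed89}, and have mostly been studied in combination with description logics~\cite{TW08}. Toman and Weddell~\cite{TW05} consider dependencies whose consequent may also involve a path. They show that inverse features make implication undecidable, and give two restrictions under which it is \dexp-complete. Calvanese \emph{et al.}~\cite{CDL01,CDLLR08} study the related identification constraints, and give conditions under which these do not raise the complexity of the description logics they consider.

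Our background logic is \GC, the two-variable part of the guarded fragment~\cite{ABN98,Gra99} extended with counting quantifiers. Some of its sentences have only infinite models, so satisfiability and finite satisfiability are different problems; both are \dexp-complete~\cite{Kaz04,PH07}. The work closest to ours is that of Kourtis and Pratt-Hartmann~\cite[Theorem~6.5]{KPH17} (see also~\cite{Kou17}). They prove that both problems stay in \dexp{} when a database and dependencies of arity one or two are added. Their proof rests on the fact that a violation of a binary dependency is a single closed walk, which ceases to be true at arity three.

We keep their semantics, in which the functions occurring in dependencies are total and irreflexive, and their binary coding of counting subscripts. We remove the restriction on arity, and call the resulting logic \GCDK. Its satisfiability and finite satisfiability problems are complete for the following classes (Theorem~\ref{thm:main}).
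\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
bound on path length & $1$ or $2$ & $3$ & $4$ or more, or none\\ \hline
any fixed bound on arity & \dexp & \dexp & \dexp\\
no bound on arity & \dexp & \nexp & \ddexp
\end{tabular}
\end{center}
The first row is best possible. For inputs of size $N$ and arity at most $k$, our algorithm takes time $2^{N^{O(k)}}$, and we prove unconditionally that time $2^{N^{\Omega(k)}}$ is necessary. Hence membership in \dexp{} is lost as soon as the permitted arity tends to infinity with $N$ (Theorem~\ref{thm:sharp}). The upper bound in fact holds with $k$ bounding only the number of paths of length at least three in each dependency (Theorem~\ref{thm:upper}). With $k$ bounding the arity, it also extends to partial functions with fixed points and to a wider class of dependencies (Theorem~\ref{thm:liberal}).

The argument runs as follows. As in~\cite{KPH17}, we work with structures that have no short cycles outside the database. Section~\ref{sec:walks} shows that, in such a structure, agreement of two elements on any number of paths of length at most three is accounted for by a single element, apart from one configuration, which cannot arise at smaller lengths. Section~\ref{sec:encoding} shows how to forbid a connected pattern by a \GC-sentence whose size is polynomial in the number of connected subsets of the pattern. Section~\ref{sec:upper} combines these results to obtain the deterministic upper bounds. Section~\ref{sec:three} handles the remaining configuration by linear programming. The lower bounds are proved in Section~\ref{sec:lower}. They exploit the ability of \GC{} to make several functions run along the same edge, in both directions.

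\section{Preliminaries}
\label{sec:prelim}

\subsection{The logics \GC, \GCD{} and \GCDK}

Signatures are finite, and consist of unary predicates, binary predicates and constants. The formulas of \GC{} are built from constant-free atoms in the variables $x,y$, including equalities, by three operations: Boolean combination; application of $\forall$ or $\exists$ to a formula with at most one free variable; and formation of $\exists_{\bowtie C}\,v\,(\alpha\wedge\psi)$. Here $v\in\{x,y\}$, the symbol $\bowtie$ is one of $\leq,=,\geq$, the number $C$ is written in binary, and the \emph{guard} $\alpha$ is an atom containing both variables. We freely use formulas that are evidently equivalent to ones of this form.

A \emph{database} is a finite set of equality-free ground literals. It is \emph{complete} if, for each ground atom, it contains exactly one of that atom and its negation. Distinct constants denote distinct elements, so we regard the set $D$ of constants as a subset of every structure. Elements of $D$ are \emph{active}, and all others are \emph{passive}. An instance of \GCD{} is a conjunction $\phi\wedge\Delta$ of a \GC-sentence and a database. We use the following result as a black box.

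\begin{prop}[{\cite[Theorems 9.5 and 9.6]{KPH17}}]
\label{prop:gcd}
Satisfiability and finite satisfiability of instances of \GCD{} are decidable in exponential time.
\end{prop}

Certain binary predicates are designated \emph{key predicates}, and denote total functions without fixed points. A \emph{path} is a word $w=f_1\cdots f_m$ of key predicates. The \emph{$w$-walk from $a$} is the sequence $a_0,\dots,a_m$ with $a_0=a$ and $a_t=f_t(a_{t-1})$. We say that it is at $a_t$ \emph{at time $t$}, and write $w(a)=a_m$. By $w^{(j)}$ we mean $w$ with its first $j$ letters deleted; this is the empty word $\epsilon$ if $j\geq m$. Elements $a,b$ \emph{agree on} $w$ if $w(a)=w(b)$. A \emph{dependency} of arity $n\geq1$ is an expression
\[
\kappa=\PFD[w_1,\dots,w_n].
\]
A pair $(a,b)$ \emph{violates} $\kappa$ if $a\neq b$ and $a,b$ agree on every $w_i$. A structure satisfies $\kappa$ if no pair violates it. A dependency with an empty path always holds, so we assume that all $w_i$ are non-empty.

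An instance of \GCDK{} is a conjunction $\phi\wedge\Delta\wedge K$, where $K$ is a finite set of dependencies. Its size is denoted by $N$. We assume that $\phi$ has the conjuncts $\forall x\exists_{=1}y\,f(x,y)$ and $\forall x\,\neg f(x,x)$ for every key predicate $f$.

In~\cite{KPH17}, dependencies and ground literals may also occur as arbitrary subformulas. This affects none of our bounds (compare~\cite[Lemma~2.1]{KPH17}). One tries all truth values for these subformulas and, for each dependency taken to be false, all databases that spell out the walks of one violation using old or new constants. The result is an exponential number of instances of polynomial size, containing no new dependencies.

\subsection{Graphs and stars of structures}

In the \emph{graph} of a structure, two distinct elements are adjacent if some binary predicate relates them in either order, or if both are active. Following~\cite{KPH17}, we call a structure \emph{$\ell$-quasi-acyclic} if every cycle of length at most $\ell$ in its graph consists entirely of active elements. Adding unary predicates to a structure does not change its graph.

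A \emph{1-type} is a maximal consistent set of equality-free, constant-free literals in $x$, and a \emph{2-type} is such a set in $x,y$. We write $\tp(a,b)$ for the 2-type of distinct elements $a,b$, and $\tau^{-1}$ for $\tau$ with its variables exchanged. A 2-type is \emph{void} if it has no positive literal containing both variables.

A \emph{star} $s$ consists of a 1-type $\pi$ and, for every non-void 2-type $\tau$, an entry $s(\tau)\in\mathbb N\cup\{\aleph_0\}$, which is zero unless $\pi\subseteq\tau$. The star of an element $a$ of a countable structure records its 1-type and, for each $\tau$, the number of $b\neq a$ with $\tp(a,b)=\tau$. The \emph{$M$-truncation} of a star replaces all entries greater than $M$ by $M$. Given a complete database $\Delta$, let $n_c(\tau)$ be the number of constants $d\neq c$ such that $\Delta$ gives $(c,d)$ the 2-type $\tau$. A star $s$ \emph{fits $c$} if it has the 1-type that $\Delta$ gives $c$, and $s(\tau)\geq n_c(\tau)$ for all non-void $\tau$.

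Call a \GC-sentence \emph{flat} if it is a conjunction of sentences of the forms
\[
\forall x\,\chi(x),\qquad \forall x\,\big(p(x)\leftrightarrow\exists y\,\chi(y)\big),\qquad \forall x\,\big(p(x)\leftrightarrow\exists_{\bowtie C}\,y\,(\alpha\wedge\chi(x,y))\big),
\]
with $\chi$ quantifier-free. By repeatedly naming an innermost quantified subformula with a fresh unary predicate, we can turn any \GC-sentence $\phi$, in polynomial time, into a flat sentence $\psi$ such that $\psi$ entails $\phi$ and every model of $\phi$ expands to a model of $\psi$. If $M$ exceeds all subscripts in $\psi$, the truth of $\psi$ in a structure can be read off from the set $\Sigma$ of $M$-truncated stars of its elements. We may therefore say that $\psi$ \emph{holds in $\Sigma$}. It then also holds in every subset of $\Sigma$ in which the same 1-types occur.

The next lemma assembles stars into a structure. Its method of removing short cycles, by taking a product with a group, is standard (see e.g.~\cite{Ott04}).

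\begin{lem}
\label{lem:assemble}
Let $\Delta$ be a complete database, and $(s_v)_{v\in V}$ a non-empty countable family of stars with $D\subseteq V$. Suppose that $s_c$ fits $c$ for every $c\in D$, and that $\sum_v s_v(\tau)=\sum_v s_v(\tau^{-1})$ for every non-void $\tau$. Then, for every $\ell$, there is an $\ell$-quasi-acyclic model of $\Delta$ in which exactly the stars $s_v$ occur, and in which each $c\in D$ has star $s_c$. If $V$ and all entries are finite, the model can be taken finite.
\end{lem}

\begin{proof}
By adding a second copy of the family, we may assume that all the sums are even or infinite. Give each $v$ exactly $s_v(\tau)$ half-edges of type $\tau$. For each pair of constants $c,d$ with non-void 2-type $\tau$ in $\Delta$, join a half-edge of type $\tau$ at $c$ to one of type $\tau^{-1}$ at $d$; call the result a \emph{database edge}. By hypothesis, the remaining half-edges can also be paired off, type $\tau$ with type $\tau^{-1}$. This yields a multigraph on $V$, whose edges we orient arbitrarily.

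Choose a group $\Gamma$ with an element $g_e$ for each edge $e$, such that no non-empty reduced word of length at most $\ell+2$ in the letters $g_e^{\pm1}$ evaluates to the identity. The free group will do. If there are finitely many edges, so will a suitable finite quotient, since free groups are residually finite. Let $H$ have vertex set $V\times\Gamma$ and, for each edge $e$ from $u$ to $v$ and each $g\in\Gamma$, an edge of the same type from $(u,g)$ to $(v,gg_e)$. Every cycle of $H$ spells a reduced word evaluating to the identity. Hence $H$ has no loops, no parallel edges, and no cycles of length at most $\ell+2$. Giving $(v,g)$ the 1-type of $s_v$, and making all non-edges void, we obtain a structure in which $(v,g)$ has star $s_v$. If $D=\emptyset$, we are done.

Otherwise take disjoint copies $H_c$ of $H$, for $c\in D$, and let $c$ denote the vertex $(c,1)$ of $H_c$. A database edge between $c$ and $d$ lifts to an edge from $c$ to a vertex $d_c$ in $H_c$, and to an edge from $d$ to a vertex $c_d$ in $H_d$. Delete these two edges, and give both $(c,d)$ and $(c_d,d_c)$ the 2-type that $\Delta$ prescribes for $(c,d)$. Doing this for all database edges changes no star, and makes $\Delta$ true.

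Call the edges inside the copies \emph{old}, and all other edges of the graph of this structure \emph{new}. Call the vertices $c$ and $d_c$ \emph{ports}. Two distinct ports of $H_c$ were connected by at most two deleted edges, so any path of old edges between them has length greater than $\ell$. A cycle of length at most $\ell$ must use a new edge. It then uses no old edge, since a maximal run of old edges would join two distinct ports. The new edges outside $D$ form a matching that does not touch $D$, so the cycle lies in $D$.
\end{proof}

Flattening $\phi$, and applying the lemma to the stars and ground literals of a countable (or finite) model, we recover a result of Pratt-Hartmann~\cite[Lemma~13]{PH09}.

\begin{cor}
\label{cor:acyclic}
For every $\ell$, a (finitely) satisfiable instance of \GCD{} has a (finite) $\ell$-quasi-acyclic model.
\end{cor}

\subsection{Patterns and violations}
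\label{sec:patterns}

A \emph{pattern} $q$ is a finite set of unary literals and binary atoms, without constants or equality, together with at most one inequality. It may use any number of variables. In the \emph{graph} of $q$, two distinct variables are adjacent if they occur together in a binary atom. We require this graph to be connected. If $q$ has an inequality $v_1\neq v_2$, we also require it to contain atoms $f(v_1,v_0)$ and $f(v_2,v_0)$, where $v_0,v_1,v_2$ are distinct variables. A \emph{match} of $q$ in a structure is an assignment satisfying all of $q$, and the structure \emph{avoids} $q$ if there is no match. We write $\gamma(q)$ for the number of non-empty connected sets of variables of $q$.

Let $\kappa=\PFD[w_1,\dots,w_n]$, let $uf$ be a non-empty prefix of $w_1$ with last letter $f$, and let $J\subseteq\{2,\dots,n\}$. The pattern $q(\kappa,uf,J)$ has two distinguished variables $z,z'$, and consists of:
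\begin{itemize}
\item atoms describing $uf$-walks from $z$ and from $z'$, with a common last variable $v_0$ and penultimate variables $v_1$ and $v_2$, together with the inequality $v_1\neq v_2$;
\item for each $i\in J$, atoms describing $w_i$-walks from $z$ and from $z'$ with a common last variable.
\end{itemize}
No other variables are shared. If two distinct elements agree on $w_1$, their $w_1$-walks are at different elements for a last time; conversely, walks that are ever at different elements have different starting points. This is the idea behind the critical violations of~\cite{KPH17}, and it gives the following.

\begin{lem}
\label{lem:critical}
Elements $a,b$ are distinct and agree on $w_i$ for all $i\in J\cup\{1\}$ if and only if, for some $uf$, some match of $q(\kappa,uf,J)$ sends $(z,z')$ to $(a,b)$.
\end{lem}

\begin{lem}
\label{lem:count}
If the graph of $q$ consists of $p$ internally disjoint paths, of lengths $m_1,\dots,m_p$, between two variables $z,z'$, then $\gamma(q)\leq(p+3)\prod_i m_i^2$.
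\end{lem}

\begin{proof}
A connected set containing neither $z$ nor $z'$ is an interval of one path, so there are at most $\sum_i m_i^2$ such sets. Any other connected set meets $\{z,z'\}$ in one of three ways. It meets the interior of the $i$th path in the union of an initial and a final segment, for which there are at most $m_i^2$ choices.
\end{proof}

\section{Walks in Quasi-Acyclic Structures}
\label{sec:walks}

This section contains the graph theory that we need. The first lemma says that a short walk which leaves a passive element, or leaves the database, can return only by the way it went.

\begin{lem}
\label{lem:return}
Let $\gA$ be $\ell$-quasi-acyclic.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If neighbours $b,b'$ of $a$ are joined by a walk of length at most $\ell-2$ that avoids $a$, then $b=b'$, or $a,b,b'$ are all active.
\item If a walk of length at most $\ell-3$, all of whose elements are passive, joins a neighbour of $c\in D$ to a neighbour of $c'\in D$, then $c=c'$.
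\end{enumerate}
\end{lem}

\begin{proof}
For (i), if $b\neq b'$, shorten the walk to a simple path and close it through $a$ to obtain a cycle of length at most $\ell$. For (ii), if $c\neq c'$, then $c'$ is a neighbour of $c$, and extending the walk to $c'$ contradicts (i).
\end{proof}

Now let $(w_i)_{i\in I}$ be a non-empty family of paths of lengths between one and three. Suppose that distinct elements $a,b$ agree on all of them, and put $e_i=w_i(a)=w_i(b)$. Let $R(a)$ consist of the active elements together with all elements on the $w_i$-walks from $a$, and define $R(b)$ likewise. A \emph{pivot} for $(a,b)$ is a pair $(o,j)$, with $o\in R(a)\cap R(b)$ and $0\leq j\leq3$, such that
\[
e_i=w_i^{(j)}(o)\qquad\text{for all } i\in I.
\]
The point of a pivot is that, once it has been located, agreement on the whole family can be verified by examining $a$ and $b$ separately.

We call $a$ and $b$ \emph{siblings} if both are passive and there are elements $r,r'$, either equal or both active, with the following property. For every $i\in I$, the first or third step of the $w_i$-walk from $a$ goes from $a$ to $r$, and the first or third step of the $w_i$-walk from $b$ goes from $b$ to $r'$.

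\begin{lem}
\label{lem:pivot}
Let $a$, $b$ and $(w_i)_{i\in I}$ be as above, in a $12$-quasi-acyclic structure. Then $(a,b)$ has a pivot, or $a$ and $b$ are siblings. If every $w_i$ has length at most two, then $(a,b)$ has a pivot.
\end{lem}

\begin{proof}
Write $A_i$ and $B_i$ for the $w_i$-walks from $a$ and $b$. Since key predicates have no fixed points, every step of these walks traverses an edge. Fix a shortest path $a=a_0,a_1,\dots,a_k=b$ in the graph, so that $1\leq k\leq6$. We make two observations.

\smallskip
\emph{Crossing.} If $a_t$ and $a_{t+1}$ are not both active, then, for every $i$, either $A_i$ steps from $a_t$ to $a_{t+1}$, or $B_i$ steps from $a_{t+1}$ to $a_t$. Indeed, the union of $A_i$, $B_i$ and the fixed path has at most twelve edges, so the edge $a_ta_{t+1}$ lies on none of its cycles. That edge therefore separates $a$ from $b$ in the union. The walk consisting of $A_i$ followed by the reverse of $B_i$ must cross it from $a_t$ to $a_{t+1}$.

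\emph{Parity.} A closed walk of length three contains no passive element, and a closed walk of length five does not contain two consecutive passive elements. Indeed, a closed walk of odd length contains a cycle, which here must be active. So at least three of its steps join active elements.
\smallskip

If $a\in R(b)$, then $(a,0)$ is a pivot, and symmetrically if $b\in R(a)$. Assume that neither holds; in particular, $a$ and $b$ are passive. Put $r=a_1$ and $r'=a_{k-1}$. By Crossing, every $A_i$ steps from $a$ to $r$, and every $B_i$ steps from $b$ to $r'$. Such a step is the first or third of its walk, because a walk is never at its starting point at time~$1$. Moreover $r\in R(a)$, so $r\neq b$ and $k\geq2$.

If $r=r'$, or if both are active, then $a$ and $b$ are siblings. If in addition all the paths have length at most two, the steps just mentioned are first steps, and $(r,1)$ is a pivot.

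In the remaining case $k\geq3$, and by symmetry we may assume that $r$ is passive. Put $s=a_2$. By Parity, no $A_i$ is at $r$ at time~$2$. We claim that, for each $i$, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $A_i$ is at $r$ at time $1$ and at $s$ at time $2$;
\item $B_i$ is at $s$ at time $2$ and at $r$ at time $3$.
\end{enumerate}
Apply Crossing to the edge $rs$. If $A_i$ steps from $r$ to $s$, we have (a). Otherwise $B_i$ steps from $s$ to $r$. As $s\neq b$, either (b) holds or $B_i$ is at $r$ at time~$2$. Suppose the latter. If $|w_i|=2$, then $A_i$ is also at $r$ at time~$2$, which is impossible. If $|w_i|=3$, then $e_i$ is adjacent to $r$, and $A_i$ followed by $r,a$ is a closed walk of length five, contradicting Parity. This proves the claim.

In both (a) and (b) we have $e_i=w_i^{(2)}(s)$. Hence, if $s\in R(a)\cap R(b)$, then $(s,2)$ is a pivot. If $s\notin R(a)$, then (b) holds for every $i$, so every $e_i$ equals $r$, and $(r,3)$ is a pivot. Finally, if $s\notin R(b)$, then $s$ is passive and (a) holds for every $i$. By Crossing, every $A_i$ steps from $s$ to $a_3$, necessarily at its third step. So every $e_i$ equals $a_3$, and $(a_3,3)$ is a pivot.
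\end{proof}

\section{Encoding Forbidden Patterns in \GC}
\label{sec:encoding}

We next replace a set of forbidden patterns by a \GC-sentence and conditions on the database. The construction generalizes the predicates used for closed walks in~\cite[Section~5]{KPH17}, and is a form of the `rolling up' familiar from query answering (see e.g.~\cite{Lut08,PH09}). What matters here is its size. We introduce one predicate for each connected subset of a pattern, and never list the ways in which the pattern can be folded onto a tree.

\begin{lem}
\label{lem:encode}
Let $\Delta$ be a database and $Q$ a finite set of patterns over a signature $\sigma$, and put $m=|\sigma|+\|\Delta\|+\sum_{q\in Q}(\|q\|+\gamma(q))$. In time $2^{m^{O(1)}}$ we can compute an extension of $\sigma$ by $m^{O(1)}$ unary predicates and, over this extension, a \GC-sentence $\Phi$ of size $m^{O(1)}$ and a set $\cD$ of complete databases including $\Delta$, such that:
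\begin{enumerate}[label=\textup{(\roman*)}]
\item every model of $\Delta$ avoiding $Q$ expands to a model of $\Phi\wedge\Delta^*$ for some $\Delta^*\in\cD$;
\item if $\Delta^*\in\cD$, then every $(m+2)$-quasi-acyclic model of $\Phi\wedge\Delta^*$ avoids $Q$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1} (Constants). Take a fresh unary predicate $O_c$ for each constant $c$. For every $q\in Q$ having an inequality, with $f,v_0,v_1,v_2$ as in Section~\ref{sec:patterns}, and every $c$, put into $\Phi$ the conjunct
\begin{equation}
\forall x\,\exists_{\leq1}y\,(f(y,x)\wedge O_c(y)).
\label{eq:name}
\end{equation}
Also form, for $j=1,2$, the pattern obtained from $q$ by replacing the inequality with $O_c(v_j)$ and $\neg O_c(v_{3-j})$. Let $Q'$ consist of $Q$ and these new patterns. A structure avoiding $Q$ avoids $Q'$, however the $O_c$ are interpreted.

\medskip\noindent
\textbf{Step 2} (Pieces and cuts). Let $q\in Q'$ have set of variables $V$. If $q$ has no inequality, choose $v_0\in V$ arbitrarily. For $X\subseteq V$, let $\partial X$ be the set of variables outside $X$ that have a neighbour in $X$. Let $q[X]$ be the set of literals of $q$, other than the inequality, that contain a variable of $X$. A \emph{piece} is a non-empty connected subset of $V\setminus\{v_0\}$. For a piece $X$, a \emph{match of $X$ at $a$} is an assignment on $X\cup\partial X$ that satisfies $q[X]$ and sends all of the non-empty set $\partial X$ to $a$. Take a fresh unary predicate $P_X$ for each piece of each pattern.

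Let $X$ be a piece or the whole of $V$. Let $S$ be a non-empty subset of $X$, containing $v_0$ if $X=V$. Every component $Z$ of $X\setminus S$ is then a piece smaller than $X$, with $\partial Z\subseteq S\cup\partial X$. A \emph{cut} of $X$ is a map $\theta$ on such a set $S\cup\partial X$, with values all in $\{x,y\}$ or all in $D$, that is constant on $\partial X$ and on each of the sets $\partial Z$. Let $\cut X\theta$ be the conjunction of
\begin{itemize}
\item the images under $\theta$ of those literals of $q[X]$ whose variables all lie in $S\cup\partial X$, and
\item the atoms $P_Z(\theta(\partial Z))$, for the components $Z$ of $X\setminus S$.
\end{itemize}
Every other literal of $q[X]$ belongs to $q[Z]$ for exactly one component $Z$.

We write $\cut XS(x)$ for the formula arising from the cut with constant value $x$. For a piece $X$, let $Y_X$ be the set of variables in $X$ that have a neighbour in $\partial X$. The map $\theta$ sending $\partial X$ to $x$ and $Y_X$ to $y$ is a cut, because $\partial Z\subseteq Y_X$ for every component $Z$ of $X\setminus Y_X$. For this cut, put
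\[
E_X(x,y)\ :=\ x\neq y\wedge\cut X\theta .
\]
Since some atom connects $\partial X$ to $Y_X$, this conjunction contains a guard.

\medskip\noindent
\textbf{Step 3} (Definition of $\Phi$ and $\cD$). For each $q\in Q'$, each piece $X$ and each $v\in X$, put into $\Phi$ the conjuncts
\begin{align}
&\forall x\,\big(\cut X{\{v\}}(x)\rightarrow P_X(x)\big), \label{eq:stay}\\
&\forall x\,\big(\exists y\,E_X(x,y)\rightarrow P_X(x)\big). \label{eq:move}
\end{align}
If $q$ has no inequality, add
\begin{equation}
\forall x\,\neg\cut V{\{v_0\}}(x).
\label{eq:top0}
\end{equation}
If $q$ has an inequality, add instead
\begin{equation}
\forall x\,\neg\Big(\cut V{\partial X_1\cup\partial X_2}(x)\wedge\exists y\,E_{X_1}\wedge\exists y\,E_{X_2}\wedge\exists_{\geq2}y\,\big(f(y,x)\wedge(E_{X_1}\vee E_{X_2})\big)\Big)
\label{eq:top2}
\end{equation}
for all disjoint, non-adjacent pieces $X_1\ni v_1$ and $X_2\ni v_2$, and
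\begin{equation}
\forall x\,\neg\big(\cut V{\partial X\cup\{v_{3-j}\}}(x)\wedge\exists y\,E_X\big)
\label{eq:top1}
\end{equation}
for $j=1,2$ and all pieces $X$ containing $v_j$ but not $v_{3-j}$. Note that, if a piece $X$ contains $v_j$, then $v_0\in\partial X$ and $v_j\in Y_X$.

Let $\cD$ consist of the complete databases $\Delta^*\supseteq\Delta$ that contain all the atoms $O_c(c)$ and are \emph{closed}, in the following sense: whenever $\theta$ is a $D$-valued cut of a piece $X$ and all conjuncts of $\cut X\theta$ lie in $\Delta^*$, so does $P_X(\theta(\partial X))$. There are $m^{O(1)}$ pieces and ground atoms, and $2^{m^{O(1)}}$ cuts and complete databases. The stated bounds follow by exhaustive enumeration.

\medskip\noindent
\textbf{Step 4} (Proof of (i)). Given a model of $\Delta$ avoiding $Q$, interpret $O_c$ as $\{c\}$, and $P_X$ as the set of elements at which $X$ has a match. Let $\Delta^*$ be the set of true ground literals. Clearly \eqref{eq:name} holds. If $\cut X\theta$ is true for some values of $x,y$, we may choose matches of the components $Z$ independently. This extends the assignment given by $\theta$ to one satisfying $q[X]$. Hence \eqref{eq:stay}--\eqref{eq:top0} hold, and $\Delta^*\in\cD$.

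Suppose that \eqref{eq:top2} fails at $a$. Two non-empty sets whose union has at least two members have distinct representatives, so there are $b_1\neq b_2$ with $E_{X_j}(a,b_j)$. The first conjunct supplies an assignment that satisfies $q[V]$ and sends $\partial X_1\cup\partial X_2$ to $a$. On each $X_j$, replace it by the match of $X_j$ at $a$ supplied by $E_{X_j}(a,b_j)$, which sends $v_j$ to $b_j$. The result is a match of $q$, a contradiction. In the same way, a failure of \eqref{eq:top1} at $a$ would give a match of $q$ sending $v_{3-j}$ to $a$ and $v_j$ elsewhere.

\medskip\noindent
\textbf{Step 5} (Proof of (ii)). Consider an $(m+2)$-quasi-acyclic model of $\Phi\wedge\Delta^*$. A match sends adjacent variables to equal or adjacent elements, and pieces are connected and have at most $m$ members. Lemma~\ref{lem:return}(i) therefore yields:
\begin{itemize}
\item[$(*)$] If $h$ is a match of $X$ at $a$ with $a\notin h(X)$, and for some $v\in Y_X$ the elements $a$ and $h(v)$ are not both active, then $h$ is constant on $Y_X$.
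\end{itemize}
We show by induction on $|X|$ that, if a piece $X$ has a match $h$ at $a$, then $P_X(a)$ holds. In each of the following cases, the inductive hypothesis supplies the atoms $P_Z$ of the cut in question.

Suppose first that $a$ is active and that $S=\{v\in X\mid h(v)\in D\}$ is non-empty. Each component $Z$ of $X\setminus S$ has a connected, passive image, so $h$ is constant on $\partial Z$ by Lemma~\ref{lem:return}(ii). The restriction $\theta$ of $h$ to $S\cup\partial X$ is thus a $D$-valued cut, and $\cut X\theta$ is true. As $\Delta^*$ is complete and closed, $P_X(a)$ holds. Suppose next that $h(v)=a$ for some $v\in X$. Then \eqref{eq:stay} applies. If neither case obtains, $(*)$ shows that $h$ has a constant value $b\neq a$ on $Y_X$. Then $E_X(a,b)$ holds, and \eqref{eq:move} applies. This completes the induction.

By \eqref{eq:top0}, it follows that no pattern of $Q'$ without an inequality has a match. Now suppose that $h$ is a match of a pattern $q\in Q$ with an inequality, and put $a=h(v_0)$ and $b_j=h(v_j)$. If $b_j$ were a constant $c$, then $O_c(b_{3-j})$ would be false by \eqref{eq:name}, and $h$ would match one of the patterns added in Step~1. So $b_1$ and $b_2$ are passive.

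For each $j$ with $b_j\neq a$, let $X_j$ be the component of $V\setminus h^{-1}(a)$ containing $v_j$. Then $h$ restricts to a match of $X_j$ at $a$. By $(*)$, it has constant value $b_j$ on $Y_{X_j}$, whence $E_{X_j}(a,b_j)$ holds. If both $b_j$ differ from $a$, then $X_1\neq X_2$ because $b_1\neq b_2$, and \eqref{eq:top2} fails at $a$. Otherwise exactly one of them equals $a$, and \eqref{eq:top1} fails at $a$. Either way we have a contradiction.
\end{proof}

\begin{thm}
\label{thm:patterns}
Given an instance $\phi\wedge\Delta$ of \GCD{} and a finite set $Q$ of patterns, we can decide whether $\phi\wedge\Delta$ has a (finite) model avoiding $Q$ in time $2^{m^{O(1)}}$, where $m=\|\phi\wedge\Delta\|+\sum_{q\in Q}(\|q\|+\gamma(q))$. If there is such a model, then for every $\ell$ there is an $\ell$-quasi-acyclic one.
\end{thm}

\begin{proof}
If there is such a model, then $\phi\wedge\Phi\wedge\Delta^*$ is (finitely) satisfiable for some $\Delta^*\in\cD$, by Lemma~\ref{lem:encode}(i). Conversely, if this conjunction is (finitely) satisfiable, Corollary~\ref{cor:acyclic} gives it (finite) $\ell$-quasi-acyclic models for arbitrarily large $\ell$. These avoid $Q$ by Lemma~\ref{lem:encode}(ii). It remains to apply Proposition~\ref{prop:gcd} for each $\Delta^*\in\cD$.
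\end{proof}

\section{Complexity of \GCDK: Deterministic Upper Bounds}
\label{sec:upper}

Lemmas~\ref{lem:critical} and~\ref{lem:count} and Theorem~\ref{thm:patterns} already put every fixed arity in \dexp. We now use pivots to remove the contribution of short paths altogether. Fix an instance $\phi\wedge\Delta\wedge K$ of size $N$.

For all paths $u,u'$ of length at most six, possibly empty, and all constants $c$, take fresh unary predicates $N_c$, $L_{u,u'}$ and $L_{u,u',c}$. Call a structure \emph{faithful} if it interprets them, respectively, as
\[
\{c\},\qquad\{a\mid u(a)=u'(a)\},\qquad\{a\mid u(a)=u'(c)\}.
\]
Let $\Delta_T=\Delta\cup\{N_c(c)\mid c\in D\}$. Let $T$ be the set of patterns obtained by writing out the walks in the conditions
\[
u(z)=u'(z)\wedge\neg L_{u,u'}(z),\qquad\qquad u(z)=u'(z')\wedge N_c(z')\wedge\neg L_{u,u',c}(z),
\]
expressing each equation by identifying the last variables of its two walks. There are $N^{O(1)}$ such patterns, each with at most thirteen variables. Every faithful model of $\Delta$ satisfies $\Delta_T$ and avoids $T$. Conversely, in any model of $\Delta_T$ avoiding $T$, each predicate $L$ holds at least on the set displayed for it above.

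Let $\kappa=\PFD[w_1,\dots,w_n]$ be in $K$, and let $I$ be a set of indices of paths of length at most three. Put $J=\{2,\dots,n\}\setminus I$. If $I=\emptyset$, let $Q(\kappa,I)$ consist of the patterns $q(\kappa,uf,J)$. Otherwise, let it consist of all patterns obtained from some $q(\kappa,uf,J)$ by choosing $j\in\{0,1,2,3\}$ and making one of the following additions.
\begin{enumerate}[label=(\alph*)]
\item Choose a constant $c$. For every $i\in I$, add the atoms $L_{w_i,w_i^{(j)},c}(z)$ and $L_{w_i,w_i^{(j)},c}(z')$.
\item Choose words $u_1,u_2$, not both empty, each a prefix of some $w_i$ with $i\in I$. Add a $u_1$-walk from $z$ and a $u_2$-walk from $z'$ with a common last variable. For every $i\in I$, add the atoms $L_{w_i,u_1w_i^{(j)}}(z)$ and $L_{w_i,u_2w_i^{(j)}}(z')$.
\end{enumerate}

\begin{lem}
\label{lem:pivotpatterns}
The set $Q(\kappa,I)$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
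\item Every faithful structure satisfying $\kappa$ avoids $Q(\kappa,I)$.
\item If $(a,b)$ violates $\kappa$ in a model of $\Delta_T$ avoiding $T\cup Q(\kappa,I)$, then $I\neq\emptyset$, and $(a,b)$ has no pivot with respect to $(w_i)_{i\in I}$.
\item It has size $N^{O(1)}$, and each of its members satisfies $\gamma(q)\leq N^{O(1)}\prod_{i\notin I}(2|w_i|)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), suppose that a match sends $(z,z')$ to $(a,b)$. By Lemma~\ref{lem:critical}, $a$ and $b$ are distinct and agree on $w_i$ for all $i\notin I$. For $i\in I$, the added atoms give $w_i(a)=w_i^{(j)}(o)=w_i(b)$, where $o=c$ in case (a) and $o=u_1(a)=u_2(b)$ in case (b). So $\kappa$ is violated.

For (ii), Lemma~\ref{lem:critical} gives a match of some $q(\kappa,uf,J)$ at $(a,b)$, so $I\neq\emptyset$. Suppose that $(o,j)$ is a pivot. If $o$ is active, the match satisfies the additions (a) with $c=o$. If $o$ is passive, then $o=u_1(a)=u_2(b)$ for suitable prefixes, which are not both empty since $a\neq b$. The match then extends to the additions (b). Both cases contradict the avoidance of $Q(\kappa,I)$.

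For (iii), there are polynomially many choices. The graph of each pattern consists of internally disjoint paths from $z$ to $z'$: one of length at most $2|w_1|$, one of length $2|w_i|$ for each $i\in J$, and possibly one more of length at most six. Apply Lemma~\ref{lem:count}.
\end{proof}

Define the \emph{weight} of a dependency to be the product of the lengths of those of its paths that have length at least three.

\begin{thm}
\label{thm:upper}
Satisfiability and finite satisfiability of instances of \GCDK{} of size $N$, whose dependencies have weight at most $W$, are decidable in time $2^{(N+W)^{O(1)}}$. In particular, both problems are in \ddexp. If every dependency has at most $k\geq1$ paths of length three or more, and any number of shorter paths, they are decidable in time $2^{N^{O(k)}}$.
\end{thm}

\begin{proof}
For $\kappa\in K$, let $I_\kappa$ index the paths of length at most two, and put $Q=T\cup\bigcup_{\kappa}Q(\kappa,I_\kappa)$. If the instance has a (finite) model, its faithful expansion satisfies $\phi\wedge\Delta_T$ and avoids $Q$, by Lemma~\ref{lem:pivotpatterns}(i). Conversely, suppose that $\phi\wedge\Delta_T$ has a (finite) model avoiding $Q$. By Theorem~\ref{thm:patterns}, we may take it to be $12$-quasi-acyclic. If a pair violated some $\kappa\in K$, then by Lemma~\ref{lem:pivotpatterns}(ii) the set $I_\kappa$ would be non-empty and the pair would have no pivot, contrary to Lemma~\ref{lem:pivot}. So this model satisfies $K$.

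Since $2|w|\leq|w|^2$ when $|w|\geq3$, Lemma~\ref{lem:pivotpatterns}(iii) gives $\gamma(q)\leq N^{O(1)}W^4$ for all $q\in Q$. Theorem~\ref{thm:patterns} now yields the first bound. Weights are always at most $2^N$, and are at most $N^k$ under the last hypothesis.
\end{proof}

Totality and irreflexivity matter chiefly for the treatment of short paths, and the bound in terms of arity survives without them. Allow key predicates to denote arbitrary partial functions. A \emph{generalized dependency} consists of unary predicates $p,p'$, paths $w_1,\dots,w_n$, and a prefix $w$ of $w_1$. It states that $w(a)=w(b)$ whenever $p(a)$ and $p'(b)$ hold and, for every $i$, the values $w_i(a)$ and $w_i(b)$ are defined and equal. Ordinary dependencies have $w=\epsilon$, with $p,p'$ true everywhere.

\begin{thm}
\label{thm:liberal}
For \GCD{} with generalized dependencies over arbitrary partial functions, satisfiability and finite satisfiability are in \ddexp. For arity at most $k$, they are decidable in time $2^{N^{O(k)}}$.
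\end{thm}

\begin{proof}
Replace the axioms for each key predicate $f$ by $\forall x\exists_{\leq1}y\,f(x,y)$. For each suffix $u'$ of a path in the input, define in \GC{} a unary predicate $\mathrm{def}_{u'}$ that holds exactly where $u'$ is defined. For each factorization $w_1=ufu'$ with $|u|\geq|w|$, add the atoms $p(z)$, $p'(z')$ and $\mathrm{def}_{u'}(v_0)$ to $q(\kappa,uf,\{2,\dots,n\})$. As in Lemma~\ref{lem:critical}, the dependency fails if and only if one of these patterns has a match. By Lemma~\ref{lem:count}, each satisfies $\gamma(q)\leq(n+3)\prod_i(2|w_i|)^2$, which is both $N^{O(n)}$ and $2^{O(N)}$. Theorem~\ref{thm:patterns}, which makes no assumption about key predicates, gives the result.
\end{proof}

\section{Paths of Length Three: Reduction to Linear Programming}
\label{sec:three}

In this section, all paths in $K$ have length at most three, and the arity is unrestricted. Violations that have a pivot can still be forbidden at polynomial cost. Violations by siblings will be detected in the stars of a model, and we show that it suffices to guess exponentially many stars. Linear systems of the kind used here are a standard tool for finite satisfiability~\cite{Cal96,PH07}.

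Let $Q$ be the union of $T$ and the sets $Q(\kappa,I)$ for $\kappa\in K$, where $I$ now indexes all the paths of $\kappa$. Apply Lemma~\ref{lem:encode} to $\Delta_T$ and $Q$ to obtain $\Phi$ and $\cD$, and let $\psi$ be the result of flattening $\phi\wedge\Phi$. By Lemma~\ref{lem:pivotpatterns}(iii), $\psi$ has size $N^{O(1)}$. Types and stars are taken over the resulting signature.

For $t\in\{1,3\}$, say that a 2-type \emph{arrives at time $t$ along} $w=f_1\cdots f_m$ if $t\leq m$ and it contains both $f_t(y,x)$ and $L_{f_1\cdots f_{t-1},\epsilon}(y)$. In a faithful structure, $\tp(r,a)$ has this property exactly when step $t$ of the $w$-walk from $a$ goes from $a$ to $r$. In that case $w(a)=w^{(t)}(r)$.

Two 2-types $\tau,\tau'$ \emph{clash} if there is a dependency in $K$ such that, for each of its paths $w$, there are $t,t'\in\{1,3\}$ for which
\begin{quote}
$\tau$ arrives at time $t$ along $w$, \ $\tau'$ arrives at time $t'$ along $w$, \ and $L_{w^{(t)},w^{(t')}}(x)\in\tau$.
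\end{quote}
They \emph{clash at} the constant $c'$ if the same holds with $L_{w^{(t)},w^{(t')},c'}(x)$ in the last condition. A structure is \emph{clash-free} if:
\begin{enumerate}[label=(C\arabic*)]
\item there are no distinct elements $r,a,b$ such that $\tp(r,a)$ and $\tp(r,b)$ clash;
\item there are no distinct constants $c,c'$ and passive elements $a,b$ such that $\tp(c,a)$ and $\tp(c',b)$ clash at $c'$.
\end{enumerate}

\begin{lem}
\label{lem:clash}
If $\phi\wedge\Delta\wedge K$ has a (finite) model, then $\psi\wedge\Delta^*$ has a (finite) clash-free model for some $\Delta^*\in\cD$. Conversely, if $\Delta^*\in\cD$ and $\ell$ is sufficiently large, every $\ell$-quasi-acyclic clash-free model of $\psi\wedge\Delta^*$ satisfies $\phi\wedge\Delta\wedge K$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:critical}, satisfying $K$ amounts to avoiding a finite set of patterns. By Theorem~\ref{thm:patterns}, we may therefore start from a (finite) $3$-quasi-acyclic model. Its faithful expansion avoids $Q$, and so expands further to a model of some $\psi\wedge\Delta^*$. If (C1) or (C2) failed, the elements $a,b$ concerned would agree on all paths of some dependency. In (C1) they are distinct by assumption. In (C2) they are distinct because otherwise $a,c,c'$ would form a triangle. So the model is clash-free.

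For the converse, the model avoids $Q$ by Lemma~\ref{lem:encode}(ii). Suppose that $(a,b)$ violates a dependency. By Lemmas~\ref{lem:pivotpatterns}(ii) and~\ref{lem:pivot}, $a$ and $b$ are siblings, with witnesses $r,r'$, say. For each path $w$ of the dependency, let $t$ and $t'$ be the numbers of steps going from $a$ to $r$ and from $b$ to $r'$. Then $w^{(t)}(r)=w^{(t')}(r')$. Since $T$ is avoided, the predicates $L$ hold wherever the corresponding equations do. Hence $\tp(r,a)$ and $\tp(r',b)$ clash if $r=r'$, and clash at $r'$ if $r,r'$ are distinct constants. This contradicts (C1) or (C2).
\end{proof}

Let $M$ be the least integer greater than $1$, $|D|$ and all subscripts in $\psi$. Let $t_1$ and $t_2$ be the numbers of 1-types and 2-types. A \emph{certificate} consists of a complete database $\Delta'$ including some member of $\cD$, a non-empty set $\Sigma$ of at most $|D|+t_1+2t_2$ stars with entries at most $M$, and a star $s_c\in\Sigma$ for each $c\in D$, such that:
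\begin{enumerate}[label=(\roman*)]
\item $\psi$ holds in $\Sigma$, and each $s_c$ fits $c$ with respect to $\Delta'$;
\item there are no $s\in\Sigma$ and clashing $\tau,\tau'$ such that $s(\tau),s(\tau')\geq1$ and, if $\tau=\tau'$, also $s(\tau)\geq2$;
\item there are no $c\neq c'$ and $\tau,\tau'$ clashing at $c'$ such that $s_c(\tau)>n_c(\tau)$ and $s_{c'}(\tau')>n_{c'}(\tau')$.
\end{enumerate}
Suppose that a model of $\Delta'$ has set of $M$-truncated stars $\Sigma$, with $s_c$ the truncated star of $c$. By the choice of $M$, conditions (ii) and (iii) then express precisely (C1) and (C2).

A certificate is \emph{balanced} if, whenever some star in $\Sigma$ has a positive entry at $\tau$, some star in $\Sigma$ has a positive entry at $\tau^{-1}$. It is \emph{finitely balanced} if the following system, in which $\tau$ ranges over the non-void 2-types, has a rational solution:
\begin{equation}
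\begin{gathered}
y_\tau+\sum_{s\in\Sigma}x_s\,s(\tau)\ =\ y_{\tau^{-1}}+\sum_{s\in\Sigma}x_s\,s(\tau^{-1}),\qquad x_s>0,\qquad y_\tau\geq0,\\
y_\tau=0\quad\text{unless } s(\tau)=M \text{ for some } s\in\Sigma.
\end{gathered}
\label{eq:lp}
\end{equation}

\begin{lem}
\label{lem:certificate}
The instance $\phi\wedge\Delta\wedge K$ is satisfiable if and only if there is a balanced certificate. It is finitely satisfiable if and only if there is a finitely balanced certificate.
\end{lem}

\begin{proof}
Suppose that the instance is satisfiable, and take a countable clash-free model as in Lemma~\ref{lem:clash}. Let $\Delta'$ be its set of true ground literals, $\Sigma_1$ its set of $M$-truncated stars, and $s_c$ the truncated star of $c$. Choose $\Sigma_0\subseteq\Sigma_1$ consisting of the $s_c$, one star for each 1-type that occurs, and, for each $\tau$, one star whose entry at $\tau$ is as large as possible. Conditions (i)--(iii) hold for every $\Sigma$ with $\Sigma_0\subseteq\Sigma\subseteq\Sigma_1$. In particular, $\Sigma_0$ yields a balanced certificate.

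If the model is finite, let $m_s\geq1$ be the number of elements with truncated star $s\in\Sigma_1$. Let $y_\tau$ be the total amount removed from the entries at $\tau$ by truncation. Then $y_\tau+\sum_s m_s\,s(\tau)$ counts the ordered pairs of type $\tau$, and so is unchanged when $\tau$ is replaced by $\tau^{-1}$. Regard stars as vectors of dimension at most $t_2$. The vector
\[
\sum_{s\in\Sigma_1}m_s\,s\ -\ \sum_{s\in\Sigma_0}s
\]
lies in the cone generated by $\Sigma_1$. By Carath\'eodory's theorem, it is a combination, with positive rational coefficients, of at most $t_2$ members of $\Sigma_1$. Add these to $\Sigma_0$ to form $\Sigma$. Then $\sum_{s\in\Sigma_1}m_s\,s=\sum_{s\in\Sigma}x_s\,s$ for some positive rationals $x_s$. If $y_\tau>0$, then $\Sigma_0$ contains a star with entry $M$ at $\tau$. So \eqref{eq:lp} is satisfied.

Conversely, given a balanced certificate, form the family consisting of $\aleph_0$ copies of each star in $\Sigma$. Given a finitely balanced certificate, scale a solution of \eqref{eq:lp} so that it is integral and every $x_s\geq|D|$. Take $x_s$ copies of each $s$ and, whenever $y_\tau>0$, add $y_\tau$ to the entry at $\tau$ of one copy in which that entry is $M$. In either case, assign to the constants $c$ distinct copies of the stars $s_c$. Lemma~\ref{lem:assemble} now gives, for any $\ell$, an $\ell$-quasi-acyclic model of $\Delta'$, which is finite in the second case. Its set of truncated stars is $\Sigma$, and the truncated star of $c$ is $s_c$. It is therefore a clash-free model of $\psi$, and Lemma~\ref{lem:clash} applies.
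\end{proof}

\begin{thm}
\label{thm:three}
Satisfiability and finite satisfiability for \GCDK{} with paths of length at most three are in \nexp.
\end{thm}

\begin{proof}
The sentence $\psi$ and the set $\cD$ are computable in exponential time, and a certificate has size $2^{N^{O(1)}}$. Guess one, and check (i)--(iii) and the relevant balance condition. By scaling, we may replace $x_s>0$ in \eqref{eq:lp} by $x_s\geq1$. Finite balance is thus the feasibility of a linear program, which can be tested in time polynomial in its size.
\end{proof}

\section{Complexity of \GCDK: Lower Bounds}
\label{sec:lower}

Dependencies compare values of functions, and make no mention of unary predicates. We show that they can nevertheless compare labels attached to elements. A walk can wait, by moving back and forth along one edge, for a time that depends on the label of its starting point. The place where it ends then reveals that label. The use of back-and-forth movement to compare addresses is related to Lutz's lower bound for conjunctive queries with inverse roles~\cite{Lut08}. Here the walks have to be deterministic, the same word has to be read from both ends, and the dependency has to hold throughout the structure.

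No constants occur in this section. Fix a key predicate $\mu$, and include the axiom $\forall x\forall y\,(\mu(x,y)\rightarrow\mu(y,x))$ in all sentences and structures considered. Thus $\mu$ divides the domain into pairs of \emph{partners}.

A \emph{uniqueness constraint} is an expression $U=(p;\,u;\,p_1,\dots,p_m)$, where $p,p_1,\dots,p_m$ are quantifier-free formulas in $x$ and $u=f_1\cdots f_h$ is a non-empty path. The truth values of $p_1,\dots,p_m$ at an element form its \emph{label}. The constraint states that distinct elements which satisfy $p$ and agree on $u$ have different labels. In a given structure, let $A_0$ be the set defined by $p$, let $A_j=f_j(A_{j-1})$ for $1\leq j\leq h$, and let $A'=\mu(A_0)$. All these sets are definable in \GC. The structure is \emph{$d$-spacious} for $U$ if they are pairwise disjoint and at least $2^{d+1}$ elements lie outside their union.

\begin{lem}
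\label{lem:delay}
Let $U$ be as above, and let $k,d$ be positive integers with $1\leq m\leq kd$. In time polynomial in $\|U\|$, $k$ and $2^d$, we can compute a \GC-sentence $\psi_U$ and a dependency $\kappa_U$, of arity $k+1$ and with paths of length at most $h+2^{d+1}-2$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item every model of $\psi_U\wedge\kappa_U$ satisfies $U$;
\item every finite structure that satisfies $U$ and is $d$-spacious for $U$ expands, by fresh key predicates, to a model of $\psi_U\wedge\kappa_U$.
\end{enumerate}
\end{lem}

\begin{proof}
Repeating some of the $p_i$, we may assume that $m=kd$. Read the label of $a$ as $k$ numbers $\lambda_1(a),\dots,\lambda_k(a)$ between $0$ and $2^d-1$. Put $\ell=h+2(2^d-1)$, take fresh key predicates $e_j$ and $g_{i,t}$, and define
\[
w_0=e_1\cdots e_h,\qquad w_i=g_{i,1}\cdots g_{i,\ell}\quad(1\leq i\leq k),\qquad\kappa_U=\PFD[w_0,w_1,\dots,w_k].
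\]
If $\beta(x)$ defines a set $B$, the sentence $\forall x\forall y\,(f(x,y)\rightarrow(\beta(x)\rightarrow g(x,y)))$ says that $g$ coincides with $f$ on $B$. Let $\psi_U$ say, in this way, that:
\begin{itemize}
\item $e_j$ coincides with $f_j$ on $A_{j-1}$;
\item $g_{i,t}$ coincides with $\mu$ on $A'$, and with $f_{j+1}$ on $A_j$ for $1\leq j<h$;
\item at $a\in A_0$, the function $g_{i,t}$ coincides with $f_1$ if $t=2\lambda_i(a)+1$, and with $\mu$ otherwise.
\end{itemize}
Let $a\in A_0$ in a model of $\psi_U$. Then $w_0(a)=u(a)$. For $i\geq1$, the $w_i$-walk from $a$ makes $\lambda_i(a)$ round trips to the partner of $a$, and then follows $u$, reaching $u(a)$ at time $2\lambda_i(a)+h\leq\ell$. Its endpoint is therefore determined by $u(a)$ and $\lambda_i(a)$. So any pair violating $U$ also violates $\kappa_U$, which proves (i).

For (ii), the requirements of $\psi_U$ concern disjoint sets, and so can be met simultaneously. It remains to choose the other values. Take distinct elements $o_1,\dots,o_{2^{d+1}}$ outside $A'\cup A_0\cup\dots\cup A_h$. Let every $g_{i,t}$ send $A_h$ to $o_1$, send $o_j$ to $o_{j+1}$ for $j<2^{d+1}$, and coincide with $\mu$ wherever it is still undefined. For $a\in A_0$ and $i\geq1$, we then have $w_i(a)=u(a)\in A_h$ if $\lambda_i(a)=2^d-1$, and $w_i(a)=o_{2(2^d-1-\lambda_i(a))}$ otherwise. Thus $w_i(a)$ determines $\lambda_i(a)$.

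On the complement of $A_{j-1}$, let $e_j$ be an injection without fixed points into the complement of $A_j$. Such a map exists by Hall's theorem, since the structure is finite, $|A_j|\leq|A_{j-1}|$, and the complement of $A_j$ has at least two elements. Then $w_0$ maps the complement of $A_0$ injectively into the complement of $A_h$. Two distinct elements that agree on $w_0$ must therefore lie in $A_0$ and agree on $u$. By $U$, they differ in some $\lambda_i$, and hence disagree on $w_i$.
\end{proof}

When constructing finite models below, we describe only a core structure, and then \emph{pad} it. This means giving every core element a new partner, adding $2^d$ further pairs of partners, and letting every key predicate coincide with $\mu$ wherever it is undefined. The new elements satisfy no unary predicates. Different uniqueness constraints receive different fresh predicates in Lemma~\ref{lem:delay}, so their expansions can be combined.

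\begin{lem}
\label{lem:tiling}
Satisfiability and finite satisfiability for \GCDK{} with paths of length at most three are \nexp-hard, even with an empty database.
\end{lem}

\begin{proof}
The following problem is \nexp-hard~\cite[Section~6.1]{BGG97}. We are given a finite set of tiles, horizontal and vertical compatibility relations, and a sequence of $n\geq1$ tiles. We must decide whether the $2^n\times2^n$ torus has a compatible tiling whose first row starts with that sequence.

Take unary predicates `hub' and `cell' and a key predicate $f$. Using further unary predicates, let every cell carry two $n$-bit numbers $X,Y$ and exactly one tile. We say in \GC{} that a hub exists, that every hub is the $f$-image of exactly $4^n$ cells, and that cells with $X<n$ and $Y=0$ carry the prescribed tiles. We impose the constraint $(\mathrm{cell};f;X,Y)$. By the pigeonhole principle, every hub then has exactly one cell for each position of the torus.

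For each $\delta\in\{0,1\}$ and each horizontally incompatible pair of tiles $(t,t')$, we impose a further constraint with path $f$. It applies to the cells with $X\equiv\delta\pmod 2$ and tile $t$, and to the cells with $X\not\equiv\delta\pmod 2$ and tile $t'$. The label is $(X,Y)$ for the former, and $(X-1\bmod 2^n,\,Y)$ for the latter. Two distinct cells of one hub violate this constraint exactly when the first carries $t$, has $X\equiv\delta$, and has the second as its right-hand neighbour, carrying $t'$. Vertical compatibility is treated in the same way.

Apply Lemma~\ref{lem:delay} to all these constraints, with $h=d=1$ and $k=2n$. The resulting paths have length at most three. In any model, the cells of a hub describe a tiling. Conversely, a tiling gives a core structure with one hub and $4^n$ cells. After padding, it is $1$-spacious for every constraint, and so expands to a finite model.
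\end{proof}

With paths of length four, an exponential amount of information can be passed from one hub to another. We use alternating Turing machines with a single one-way infinite tape over $\{0,1\}$, on which the input appears in a self-delimiting code followed by zeros. In every non-halting state and for each scanned bit, the machine has two moves, numbered $1$ and $2$. All computations halt, and none leaves the tape. By~\cite{CKS81}, for the functions $S$ used below, every language decidable in deterministic time $2^{S(t)}$ is accepted by such a machine in space $O(S(t))$.

\begin{lem}
\label{lem:machine}
Suppose that a machine $\mathcal M$ as above uses at most $2^n$ squares on a given input of length $t$, and let $kd\geq n+1$. In time polynomial in $\|\mathcal M\|$, $t$, $n$, $k$ and $2^d$, we can compute an instance of \GCDK{} that has a finite model if $\mathcal M$ accepts the input, and no model otherwise. It has an empty database and four dependencies, each of arity $k+1$ and with paths of length at most $2^{d+1}$.
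\end{lem}

\begin{proof}
We use unary predicates `hub', `link' and `cell', and key predicates $f,l_0,l_1,l_2$. Every hub and every link carries a \emph{record}, consisting of a state, an $n$-bit head position, a colour in $\mathbb Z_3$, and a Boolean flag. Every hub also carries a scanned bit. Every cell carries an $n$-bit address, a content bit, and three further bits $\beta_0,\beta_1,\beta_2$. The following conditions are expressible by a \GC-sentence of polynomial size.
\begin{enumerate}[label=(\alph*)]
\item The function $f$ maps cells to hubs, and every hub is the image of exactly $2^n$ cells. If the address of a cell is the head position of its hub, its content is the scanned bit.
\item Let $a$ be a cell whose hub has colour $j$. Then $\beta_j(a)$ is the complement of the content of $a$. For $i=1,2$, the bit $\beta_{j+i}(a)$ is the bit written by move $i$ if the hub is non-halting and $a$ is under the head, and is the content of $a$ otherwise.
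\item If $r$ is a non-halting hub of colour $j$, then, for $i=1,2$, the element $l_{j+i}(r)$ is a link of colour $j+i$. It has the state and head position (modulo $2^n$) that result from move $i$.
\item For every link $s$ of colour $j$, there is a hub $r'$ with the same record such that $l_j(r')=s$.
\item A flagged hub has an accepting state, or an existential state with one of the two links in (c) flagged, or a universal state with both flagged.
\item Some flagged hub has the initial state and head position, and each of its cells has the content that the initial tape has at its address.
\end{enumerate}
We impose the four uniqueness constraints
\[
(\mathrm{cell};\ f;\ \mathrm{address})\qquad\text{and}\qquad(\mathrm{cell};\ fl_j;\ \mathrm{address},\beta_j)\quad(j\in\mathbb Z_3),
\]
and translate them by Lemma~\ref{lem:delay}. As $h\leq2$, the paths have length at most $2^{d+1}$.

Consider any model. By (a) and the first constraint, every hub has exactly one cell with each address, and so describes a configuration. Let $r$ be a non-halting hub of colour $j$ describing a reachable configuration, and let $i\in\{1,2\}$. Put $s=l_{j+i}(r)$, and let $r'$ be given by (d). The hubs $r$ and $r'$ have different colours, so they have no cell in common. If $a$ and $a'$ are their respective cells with a given address, then $fl_{j+i}$ takes both to $s$, whence $\beta_{j+i}(a)\neq\beta_{j+i}(a')$. By (b), the content of $a'$ is therefore $\beta_{j+i}(a)$. So $r'$ describes the configuration reached from that of $r$ by move $i$, and it has the same flag as $s$. By (e) and induction on the height of the computation tree, every reachable configuration described by a flagged hub is accepting. By (f), $\mathcal M$ accepts.

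Conversely, suppose that $\mathcal M$ accepts. Take a hub, with its $2^n$ cells, for every node of the full computation tree, which is finite. Flag the hubs whose configurations are accepting. Give the root colour $0$, and give the $i$th child of a node of colour $j$ the colour $j+i$. For each hub $r'$ of colour $j$ with parent $r$, take a link $s$ with the record of $r'$, and put $l_j(r)=l_j(r')=s$. For every value $l_j(r)$ at a hub that is still undefined, take a separate new element satisfying no unary predicates. Define the bits $\beta_j$ by (b), and pad. The resulting finite structure satisfies (a)--(f) and the four constraints, and is $d$-spacious for each of them. Lemma~\ref{lem:delay}(ii) completes the proof.
\end{proof}

We can now assemble the classification announced in the introduction.

\begin{thm}
\label{thm:main}
For \GCDK, with total irreflexive key predicates and counting subscripts in binary, the satisfiability and finite satisfiability problems are both:
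\begin{enumerate}[label=\textup{(\roman*)}]
\item \dexp-complete under any fixed bound on the arity, with or without a bound on path length;
\item \dexp-complete for unrestricted arity and paths of length at most one, or at most two;
\item \nexp-complete for unrestricted arity and paths of length at most three;
\item \ddexp-complete for unrestricted arity and paths of length at most $\ell$, for any fixed $\ell\geq4$, and also with no restriction at all.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:three}. The lower bounds in (i) and (ii) hold already for \GC~\cite{Gra99,PH07}, and that in (iii) is Lemma~\ref{lem:tiling}. For (iv), every language in \ddexp{} is accepted by an alternating machine in space $2^n$, with $n$ polynomial in the length of the input. Apply Lemma~\ref{lem:machine} with $d=1$ and $k=n+1$.
\end{proof}

Finally, we show that the dependence on arity in Theorem~\ref{thm:upper} is optimal, up to the constant in the exponent. No complexity-theoretic assumption is needed.

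\begin{thm}
\label{thm:sharp}
Consider either satisfiability or finite satisfiability for \GCDK, with no bound on path length.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is an $\varepsilon>0$ such that, for every $k\geq8$, the problem for arity at most $k$ cannot be decided in deterministic time $O(2^{N^{\varepsilon k}})$.
\item Let $\alpha:\mathbb N\to\mathbb N$ be non-decreasing. The problem for instances of size $N$ and arity at most $\alpha(N)$ can be decided in exponential time if and only if $\alpha$ is bounded.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $k\geq8$. By the time hierarchy theorem, some language $L$ is decidable in time $O(2^{t^{k-2}})$ but not in time $O(2^{t^{k-3}})$, where $t$ is the input length. It is accepted by an alternating machine in space $O(t^{k-2})$. Put $d=\lceil\log_2t\rceil$ and $n=(k-1)d-1$. Then $2^n\geq t^{k-1}/2$, which is enough space for all large $t$. Apply Lemma~\ref{lem:machine} with $k-1$ in place of $k$. Since $2^d\leq2t$, for all large $t$ it produces, in polynomial time, an instance of arity $k$ and size at most $t^c$, where the constant $c$ depends neither on $k$ nor on $L$. Put $\varepsilon=1/(2c)$. An algorithm as in (i) would decide $L$ in time $O(2^{t^{k/2}})$. As $k/2<k-3$, this is a contradiction.

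For (ii), if $\alpha$ is bounded, Theorem~\ref{thm:upper} applies. Suppose that $\alpha$ is unbounded, and that the problem is decidable in time $O(2^{N^{\delta}})$. Choose $k\geq8$ with $\varepsilon k>\delta$, and $N_0$ with $\alpha(N_0)\geq k$. The algorithm handles every instance of arity at most $k$ and size at least $N_0$, and smaller instances can be brought up to that size by adding tautologies. This contradicts~(i).
\end{proof}

\end{document}
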